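\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}[theorem]{Remark}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\overset{def}{=}}

\title{A Short Stability Proof for Dynamics--Decoupling Control of Strings of Nonlinear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stability theorem of Sab\u{a}u, Mor\u{a}rescu, Bu\c{s}oniu and Jadbabaie for strings of heterogeneous nonlinear agents. Under their Lipschitz--like condition and their gain condition, and for any leader with bounded velocity, consecutive agents never collide and their velocities match asymptotically. The spacings converge to the prescribed values provided that each artificial potential is stationary only at its minimum. This proviso and a factor of two in the Lyapunov function are corrections to the original statement, and we show that both are needed. The proof consists of one energy inequality and one Taylor expansion, which gives the limits of the relative velocity and of the potential force together. It uses no invariance principle, no Barb\u{a}lat--type lemma and no Lyapunov function for the whole formation.
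\end{abstract}

\section{Introduction}

Vehicle platoons and flocks of mobile robots are expected to reach a common velocity and a prescribed geometry without collisions, using local information. A standard design combines velocity feedback with an artificial potential of the inter-agent distance \cite{Olfati,Tanner}. Its analysis has two parts: {\em (i)} an energy function decreases, which confines the motion to a safe set, and {\em (ii)} the motion converges within that set. The second part is the harder one, because the dissipated energy measures the velocity errors and says nothing directly about the spacings.

This paper concerns the controller of Sab\u{a}u, Mor\u{a}rescu, Bu\c{s}oniu and Jadbabaie \cite{SMBJ} (see also \cite{ACC}), in which every agent of a string passes its control signal to its follower. Their main result \cite[Theorem~4.1]{SMBJ} asserts the invariance of local energy sets, collision avoidance, velocity matching and convergence of the spacings. We know of no proof of it other than theirs.

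Three methods are commonly used for part {\em (ii)}. The references \cite{SMBJ,Olfati} rely on LaSalle's invariance principle \cite{LaSalle}, hence on the theory of limit sets. The results in \cite{BBJ,CKP,ISS} add a cross term to the energy and estimate the derivative of the new function. The potentials there are of class $C^2$. The third method, familiar from the heavy ball with friction \cite{AGR,CEG}, has two stages. The velocity is first shown to be small, in the manner of Barb\u{a}lat's lemma (see \cite{Tao,FW} for direct proofs), and a second argument then deduces that the gradient of the potential is small.

\subsection{Motivation and Scope of Work}

The error equation of an agent contains the velocity of its predecessor, so it is not autonomous. The proof in \cite{SMBJ} assumes that the leader's velocity is eventually constant, adds up the local energies and applies LaSalle's principle to the entire formation. To complete that argument one must also identify the largest invariant set on which the dissipation vanishes. Moreover, the potentials are only $C^1$, so one needs a version of the principle that does not presume uniqueness of solutions. Our aim is to replace all of this by a calculation at a single agent.

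\subsection{Contributions of the Paper}

The idea is to look at the spacing $z$ on the time window $[t-1,t+1]$, for large $t$. Little energy is dissipated there, so $z$ is almost constant. By the equation of motion, $z$ is then almost the parabola
\[
h\mapsto z(t)+h\,\dot z(t)-\tfrac12h^2\,\nabla U(z(t)),
\]
where $U$ is the potential. An almost constant parabola has small linear and quadratic coefficients, and these are the two quantities whose limits we need.

The closest earlier argument known to us is that of Cabot, Engler and Gadat \cite[Proposition~2.4]{CEG}, who also freeze the gradient at the center of a window. They integrate the equation once, and so must know beforehand that the velocity is uniformly small on the window. We integrate twice, so only the displacement has to be small, and this comes straight from the energy inequality. The two-sided Taylor expansion is the classical device for proving inequalities of Landau's type \cite{Landau}. The controller and the local energy argument are due to \cite{SMBJ}.

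The resulting proof has the following features:
\begin{enumerate}
\item One identity yields both velocity matching and the vanishing of the potential force. Beyond calculus, only the existence and continuation of solutions of differential equations are quoted.
\item It covers $C^1$ potentials, every space dimension and every solution, whether or not solutions are unique.
\item The leader's velocity need only be bounded. For globally Lipschitz dynamics even this is unnecessary.
\end{enumerate}

Read literally, the statement in \cite{SMBJ} is false in two places. Its Lyapunov function gives the potential half of the correct weight, and its ``unique minimum'' must be understood as ``unique stationary point'' for the spacings to converge to the prescribed values. We prove the statement with these two corrections. Proposition~\ref{needed} shows that neither can be omitted.

\subsection{Paper Organization}

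Section~II sets up the model. Section~III recalls the controller and derives the energy inequality. Section~IV states and proves the main result. Section~V treats a constant communication delay, Section~VI gives two examples and Section~VII concludes.

\section{General Framework and Problem Statement}

Positions and velocities lie in $\R^d$, with $d\geq1$, and $\|\cdot\|$ is the Euclidean norm. A roadway corresponds to $d=1$.

\begin{defn}
For a fixed $\sigma>0$, put
\[
\|x\|_\sigma\df\tfrac1\sigma\big(\sqrt{1+\|x\|^2}-1\big).
\]
\end{defn}

\begin{defn}
A set is {\em forward invariant} if no solution that starts in it leaves it at a later time.
\end{defn}

\begin{defn}\label{apf}
An {\em Artificial Potential Function} (APF) is a $C^1$ function $V_k:(0,\infty)\to[0,\infty)$ such that

{\bf (i)} $V_k(r)\to\infty$ as $r\to0$ and as $r\to\infty$,

{\bf (ii)} $V_k(\|x\|_\sigma)$ is minimal exactly when $\|x\|=\delta_k$, where $\delta_k>0$ is the prescribed spacing.
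\end{defn}

For $x\neq0$ we write $U_k(x)\df V_k(\|x\|_\sigma)$, so that
\begin{equation}\label{grad}
\nabla U_k(x)=\frac{V_k'(\|x\|_\sigma)}{\sigma\sqrt{1+\|x\|^2}}\;x .
\end{equation}

We use one standard fact \cite[Chapter~II]{Hartman}. If $D\subset\R^N$ is open and $G$ is continuous on $[0,\infty)\times D$, then $\dot\xi=G(t,\xi)$ has a solution for every initial value in $D$, and a maximal solution that remains in a compact subset of $D$ is defined on $[0,\infty)$. All solutions below are maximal.

\subsection{The String Formation}

The agents $k=0,\dots,n$ obey
\begin{equation}\label{plant}
\dot y_k=v_k,\qquad \dot v_k=f_k(v_k)+u_k .
\end{equation}
The inputs $u_k$ are locally integrable, the velocities are locally absolutely continuous and \eqref{plant} holds almost everywhere. Agent $0$ is the leader, whose motion is given on $[0,\infty)$. For $1\leq k\leq n$, the spacing and the relative velocity are
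\begin{equation}\label{z}
z_k\df y_{k-1}-y_k,\qquad \dot z_k=v_{k-1}-v_k .
\end{equation}
The initial conditions are arbitrary, subject to $z_k(0)\neq0$.

\begin{assumption}\label{lip}
For $0\leq k\leq n$, the map $f_k:\R^d\to\R^d$ satisfies the Lipschitz--like condition of \cite{SMBJ}: for some constant $\alpha_k$ and all $a,b\in\R^d$,
\begin{equation}\label{Lip}
\big|(b-a)^\top\big(f_k(b)-f_k(a)\big)\big|\leq\alpha_k\|b-a\|^2 .
\end{equation}
\end{assumption}

For $d=1$ this is the usual Lipschitz condition. The next lemma serves only to avoid adding continuity as a hypothesis when $d\geq2$. Its proof is a test-point argument of the kind used for monotone operators \cite{Kato}.

\begin{lem}\label{cont}
Under Assumption~\ref{lip}, each $f_k$ is continuous.
\end{lem}
\begin{IEEEproof}
Drop the index $k$. After translating the argument and the value, it suffices to prove continuity at $0$ when $f(0)=0$. Fix $r>0$. For each $a$, one of the $2d$ points $b=\pm re_i$ on the coordinate axes has $b^\top f(a)\geq r\|f(a)\|/\sqrt d$. For this $b$,
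\[
\begin{split}
\big(r/\sqrt d-\|a\|\big)\|f(a)\|&\leq(b-a)^\top f(a)\\
&\leq(b-a)^\top f(b)+\alpha\|b-a\|^2 .
\end{split}
\]
For each of the $2d$ points, the last expression tends to $b^\top f(b)+\alpha r^2\leq2\alpha r^2$ as $a\to0$. Hence $\limsup_{a\to0}\|f(a)\|\leq2\alpha r\sqrt d$, and $r$ is arbitrary.
\end{IEEEproof}

\section{The Distributed Control Architecture}

Since $\nabla_{y_k}V_k(\|z_k\|_\sigma)=-\nabla U_k(z_k)$, the control law \cite[(7)]{SMBJ} is
\begin{equation}\label{law}
u_k=u_{k-1}+\beta_k\dot z_k+\nabla U_k(z_k)-f_k(v_k)+f_{k-1}(v_k),
\end{equation}
where $1\leq k\leq n$ and $\beta_k$ is a constant gain.

\subsection{The Decoupled Closed--Loop Dynamics}

Subtracting the equations \eqref{plant} of two consecutive agents and using \eqref{law} gives
\begin{equation}\label{loop}
\ddot z_k=F_k(z_k,\dot z_k,v_{k-1}),
\end{equation}
where
\[
F_k(x,w,p)\df-\nabla U_k(x)-\beta_kw+f_{k-1}(p)-f_{k-1}(p-w).
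\]
The map $F_k$ is continuous on $\{x\neq0\}$, so $z_k$ is of class $C^2$ and \eqref{loop} holds at every time. Note that
\begin{equation}\label{rest}
F_k(x,0,p)=-\nabla U_k(x)\quad\text{for every }p .
\end{equation}
The local Lyapunov function is the mechanical energy
\begin{equation}\label{Lk}
L_k(x,w)\df U_k(x)+\tfrac12\|w\|^2,\qquad x\neq0 .
\end{equation}

\begin{lem}\label{energy}
Under Assumption~\ref{lip}, every solution of \eqref{loop} satisfies
\begin{equation}\label{diss}
\frac{d}{dt}L_k(z_k,\dot z_k)\leq-(\beta_k-\alpha_{k-1})\|\dot z_k\|^2 .
\end{equation}
\end{lem}
\begin{IEEEproof}
The derivative is $\dot z_k^\top(\nabla U_k(z_k)+\ddot z_k)$, which equals $\dot z_k^\top\big(f_{k-1}(v_{k-1})-f_{k-1}(v_k)\big)-\beta_k\|\dot z_k\|^2$. Now apply \eqref{Lip}.
\end{IEEEproof}

\section{Stability of the Decoupling Control}

The main result covers {\em (i)} invariance of the local energy sets, {\em (ii)} collision avoidance, {\em (iii)} velocity matching and {\em (iv)} convergence of the spacings, called topology preservation in \cite{SMBJ}. It includes the leaders considered there, since a continuous velocity that is eventually constant is bounded.

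\begin{theorem}\label{main}
Suppose that Assumption~\ref{lip} holds, that $\beta_k>\alpha_{k-1}$ for $1\leq k\leq n$ and that $v_0$ is bounded. Then every solution of \eqref{plant}, \eqref{law} exists on $[0,\infty)$, and the following hold for $1\leq k\leq n$:

\noindent{\bf (A)} For every $c>0$, the set $\Omega_c^k\df\{(x,w)\mid L_k(x,w)\leq c\}$ is compact and forward invariant for \eqref{loop}.

\noindent{\bf (B)} For every $c>0$ there is $\eta_c>0$ such that each solution starting in $\Omega_c^k$ satisfies
\[
\|z_k(t)\|>\eta_c\ \ \text{for all }t\geq0,\qquad\lim_{t\to\infty}\dot z_k(t)=0 .
\]

\noindent{\bf (C)} Along every solution, $\nabla U_k(z_k(t))\to0$. If $V_k'$ vanishes only at the minimum of $V_k$, then
\[
\lim_{t\to\infty}\|z_k(t)\|=\delta_k .
\]
\end{theorem}

\begin{IEEEproof}
We go down the string. Suppose that $p\df v_{k-1}$ is continuous and bounded on $[0,\infty)$, as it is for $k=1$, and drop the index $k$ from $z_k$, $U_k$, $F_k$ and $\Omega_c^k$.

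{\bf (A)} Choose $0<\eta_c<R_c$ such that $U(x)>c$ whenever $0<\|x\|\leq\eta_c$ or $\|x\|\geq R_c$. Then $\Omega_c$ is a closed subset of the compact set $\{\eta_c\leq\|x\|\leq R_c,\ \|w\|^2\leq2c\}$, and it is forward invariant by \eqref{diss}. Every solution starts in some $\Omega_c$, so it exists on $[0,\infty)$. Also $v_k=p-\dot z$ is continuous and bounded, as required for the next agent.

{\bf (B)} The bound $\|z(t)\|>\eta_c$ follows from the choice of $\eta_c$. Since $L_k\geq0$, integrating \eqref{diss} gives $\int_0^\infty\|\dot z\|^2<\infty$. By the Cauchy--Schwarz inequality,
\[
m(t)\df\int_{t-1}^{t+1}\|\dot z(s)\|\,ds\longrightarrow0\quad\text{as }t\to\infty .
\]
For $t\geq1$ and $|s-t|\leq1$ we have $\|z(s)-z(t)\|\leq m(t)$.

Let $P$ be a closed ball containing the values of $p$. On the compact set $\Omega_c\times P$, the map $F$ is bounded and uniformly continuous. So for each $\varepsilon>0$ there is $C$ with $\|F(a)-F(b)\|\leq\varepsilon+C\|a-b\|$ on that set.\footnote{Take $C=2\sup\|F\|/\rho$, where $\rho>0$ is such that $\|a-b\|\leq\rho$ implies $\|F(a)-F(b)\|\leq\varepsilon$.} The points $a=(z(s),\dot z(s),p(s))$ and $b=(z(t),0,p(s))$ both belong to it. Hence, by \eqref{loop} and \eqref{rest}, for $|s-t|\leq1$,
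\begin{equation}\label{freeze}
\big\|\ddot z(s)+\nabla U(z(t))\big\|\leq\varepsilon+C\big(m(t)+\|\dot z(s)\|\big).
\end{equation}
Taylor's formula for $z(t\pm1)$ can be written as
\begin{equation}\label{taylor}
\begin{split}
\pm\dot z(t)&-\tfrac12\nabla U(z(t))=z(t\pm1)-z(t)\\
&-\int_0^1(1-\tau)\big[\ddot z(t\pm\tau)+\nabla U(z(t))\big]\,d\tau .
\end{split}
\end{equation}
By \eqref{freeze}, the right-hand side has norm at most $\varepsilon+(1+2C)m(t)$. As $m(t)\to0$ and $\varepsilon$ is arbitrary, for both signs
\begin{equation}\label{two}
\pm\dot z(t)-\tfrac12\nabla U(z(t))\longrightarrow0 .
\end{equation}
Subtracting these two limits gives $\dot z(t)\to0$.

{\bf (C)} Adding them gives $\nabla U(z(t))\to0$. The spacing stays in the compact set $\{\eta_c\leq\|x\|\leq R_c\}$, and by \eqref{grad} each of its limit points $x$ has $V_k'(\|x\|_\sigma)=0$. Under the stated condition this means $\|x\|=\delta_k$, so $\|z(t)\|\to\delta_k$.
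\end{IEEEproof}

\subsection{The Two Corrections to the Original Statement}

The Lyapunov function printed in \cite[(11)]{SMBJ} is
\[
\tilde L_k(x,w)\df\tfrac12\big(U_k(x)+\|w\|^2\big).
\]
The discrepancy with \eqref{Lk} comes from an extra factor $2$ in the chain rule \cite[(14)]{SMBJ}. Also, \cite[Definition~2.3]{SMBJ} does not exclude stationary points other than the minimum, such as horizontal inflections. Both points matter already for agents that start at rest, as they do in \cite{SMBJ}.

\begin{prop}\label{needed}
Under the hypotheses of Theorem~\ref{main}, let $z_k(0)=x$ and $\dot z_k(0)=0$, and put $g=\nabla U_k(x)$.

{\bf (i)} If $g\neq0$, then every solution leaves the set $\{\tilde L_k\leq\tilde L_k(x,0)\}$. Thus {\bf (A)} is false for $\tilde L_k$.

{\bf (ii)} If $g=0$, then $z_k\equiv x$ solves \eqref{loop}. Thus $\|z_k(t)\|\to\delta_k$ for all solutions if and only if $V_k'$ vanishes only at the minimum of $V_k$.
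\end{prop}
\begin{IEEEproof}
{\bf (i)} By \eqref{rest}, $\ddot z_k(0)=-g$. Therefore $\|\dot z_k(t)\|^2=\|g\|^2t^2+o(t^2)$ and $U_k(z_k(t))=U_k(x)-\frac12\|g\|^2t^2+o(t^2)$ as $t\to0$. It follows that
\[
\tilde L_k(z_k(t),\dot z_k(t))=\tilde L_k(x,0)+\tfrac14\|g\|^2t^2+o(t^2).
\]
{\bf (ii)} The first claim follows from \eqref{rest}. With \eqref{grad} it gives the ``only if'' part, and the ``if'' part is {\bf (C)}.
\end{IEEEproof}

\begin{rem}
The first correction loses nothing. The function $V_k/2$ is again an APF, and Theorem~\ref{main} applied to it proves {\bf (A)} for $\tilde L_k$ when the potential force in \eqref{law} is halved.
\end{rem}

\subsection{Leaders with Arbitrary Velocity Profiles}

\begin{prop}\label{free}
If the maps $f_k$ are globally Lipschitz, as Assumption~\ref{lip} guarantees for $d=1$, then Theorem~\ref{main} holds without the hypothesis that $v_0$ is bounded.
\end{prop}
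\begin{IEEEproof}
Bounded velocities were used only to make $F_k$ bounded and uniformly continuous on $\Omega_c^k\times P$. Now $f_{k-1}(p)-f_{k-1}(p-w)$ is Lipschitz in $(w,p)$, and its norm is at most a constant times $\|w\|$. So one may take $P=\R^d$.
\end{IEEEproof}

\section{The Controller with Time-Delay Compensation}

For a constant communication delay $\theta>0$, the scheme of \cite[Section~V]{SMBJ} regulates
\begin{equation}\label{zdel}
z_k(t)\df y_{k-1}(t-\theta)-y_k(t)
\end{equation}
instead of \eqref{z}. The control law is \eqref{law} with this $z_k$ and with $u_{k-1}(t-\theta)$ in place of $u_{k-1}(t)$.\footnote{The delayed law printed in \cite{SMBJ} has the opposite sign on the potential term. The sign used here agrees with the closed--loop equation analyzed there.}

\begin{theorem}
Suppose that the histories of all agents satisfy \eqref{plant} on $[-\theta,0]$ and that $z_k(0)\neq0$ for $1\leq k\leq n$. Under the hypotheses of Theorem~\ref{main}, its conclusions hold for the delayed law and the spacings \eqref{zdel}.
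\end{theorem}
\begin{IEEEproof}
The closed loop is $\ddot z_k=F_k(z_k,\dot z_k,p)$, with $p(t)=v_{k-1}(t-\theta)$ and $v_k=p-\dot z_k$. The proofs of Lemma~\ref{energy} and Theorem~\ref{main} apply with this $p$ in place of $v_{k-1}$, since they use only its continuity and boundedness.
\end{IEEEproof}

\begin{rem}
The physical gap is $z_k(t)+\int_{t-\theta}^tv_{k-1}(s)\,ds$. It exceeds $\eta_c$ if $d=1$, $z_k(0)>0$ and $v_{k-1}\geq0$ throughout.
\end{rem}

\section{Two Examples}

The simulations in \cite[Section~VI]{SMBJ} use the potential
\[
V(r)=\ln(r^2)+\frac{100}{r^2},\qquad V'(r)=\frac{2(r^2-100)}{r^3}.
\]
Its only stationary point is $r=10$, so it meets the condition in {\bf (C)}. For $\sigma=1$ the prescribed spacing is $\sqrt{120}\approx10.95$, which is the steady-state value reported there.

By contrast, consider
\[
V(r)=\int_1^r\frac{(s-1)(s-2)^2}{s}\,ds .
\]
This function is smooth, strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$, and it tends to infinity at both ends. It is therefore an APF whose only local minimum is at $r=1$. However $V'(2)=0$, so a follower that starts with $\|z_k\|_\sigma=2$ and zero relative velocity keeps this wrong spacing forever.

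\section{Conclusions}

The stability theorem of \cite{SMBJ}, with the two corrections forced by Proposition~\ref{needed}, follows from the energy inequality \eqref{diss} and the Taylor identity \eqref{taylor}. The predecessor's velocity drops out of the error equation when the relative velocity is zero, and this is why convergence can be proved one agent at a time, for any leader with bounded velocity.

\end{document}
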